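\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\def\BB{\mathbb{B}}
\def\KK{\mathbb{K}}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\1{\mathbf{1}}

\begin{document}

\title{On a Short Proof of the Non Asymptotic Expansion of the MME for
Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernoyarov, Dabye, Diop and Kutoyants proved a stochastic expansion, valid
for every sample size, for the method of moments estimator of the parameter of
an inhomogeneous Poisson process. A short proof of their theorem is given. The
exceptional event is controlled by taking the expectation of one pathwise
inequality. No preliminary consistency estimate and no moment inequality for
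stochastic integrals is needed. The expansion of the moments, with a smaller
remainder, and the first correction to the distribution function are also
derived.
\end{abstract}

\noindent MSC 2020 Classification: 62M05, 62F12, 60G55.

\bigskip
\noindent {\sl Key words}: \textsl{Poisson process, method of moments,
stochastic expansion, finite sample bounds, generating functional.}

\section{Introduction}

Let $\bar\vartheta_n$ be an estimator built from $n$ independent observations,
and let $\vartheta_0$ be the true value of the parameter. Asymptotic normality
describes only the leading term of the error. A {\it stochastic expansion}
\begin{equation}
\label{1-1}
\bar\vartheta_n-\vartheta_0=\xi_{n,1}\,n^{-1/2}+\ldots+\xi_{n,k}\,n^{-k/2}+R_n
\end{equation}
supplies further terms, and from it one passes to the {\it expansion of the
moments} and the {\it expansion of the distribution function}. The expansion
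\eqref{1-1} is called {\it non asymptotic} if, for each $n$, the remainder
$R_n$ obeys a given bound outside an event whose probability also obeys a
given bound.

Results of this kind go back to Burnashev's {\it method of good sets}
\cite{BU77}; for Poisson processes see Kutoyants \cite{Kut98}. The {\it method
of moments estimator} (MME) for Poisson processes was introduced by Dabye,
Gounoung and Kutoyants \cite{DGK18}. Its non asymptotic expansion is the main
result, Theorem~1, of Chernoyarov, Dabye, Diop and Kutoyants \cite{CDDK}.
Their proof, the only one we know, works with two good sets. The first
localizes the estimator and is handled by a minimum contrast argument. The
second controls the Taylor remainder. Both probabilities are then estimated
through a Rosenthal type inequality for high moments of Poisson integrals,
which is quoted from \cite[Lemma 1.2]{Kut98}.

The goal of this work is a simpler proof of the same theorem. We keep Taylor's
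formula and replace all the other steps by the pathwise inequality \eqref{3-5}
below. Its right hand side consists of two products and one sum over the
observed points, so its mean can be read off from the construction of the
Poisson process.

The devices involved are classical. Expanding a smooth function of a mean on a
single event, where the normalized mean is not too large, is standard; see
Bhattacharya and Ghosh \cite{BG78}. Treating the large summands separately is
the idea of Fuk and Nagaev \cite{FN71}. Products of quadratic factors serve as
a substitute for exponential moments in Catoni \cite[Proposition 2.1]{Cat12}.
The resulting bound \eqref{3-6} is a crude inequality of Fuk--Nagaev type, and
we claim no novelty for it; for finer tail estimates in the Poisson setting
see \cite{BHP07}, \cite{KM06}. Our observation is that this crude form takes a
few lines to prove and already gives the whole theorem.

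\section{Method of Moments Estimator}

The observations $X_1,\ldots,X_n$ are independent Poisson processes on an
interval ${\cal T}$, bounded or not, with intensity function
$\lambda(\vartheta,t)$. The parameter belongs to a bounded interval
$\Theta=(\alpha,\beta)$. For a given function $g$ put
\[
m(\vartheta)=\int_{\cal T}g(t)\lambda(\vartheta,t)\,{\rm d}t,\qquad
\bar m_n=\frac1n\sum_{j=1}^n\int_{\cal T}g(t)\,{\rm d}X_j(t).
\]
Under the conditions of the next section $m$ is strictly monotone and extends
continuously to $[\alpha,\beta]$. Changing the sign of $g$ if necessary, we
take $m$ increasing, and we write $G=m^{-1}$. The MME minimizes
$|m(\vartheta)-\bar m_n|$ over $[\alpha,\beta]$, that is,
\begin{equation}
\label{2-1}
\check\vartheta_n=
\begin{cases}
\alpha, & \bar m_n\le m(\alpha),\\
G(\bar m_n), & m(\alpha)<\bar m_n<m(\beta),\\
\beta, & \bar m_n\ge m(\beta).
\end{cases}
\end{equation}

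Denote by $\{t_i\}$ the points of all $n$ processes taken together. They form
a Poisson process with mean measure
$\mu({\rm d}t)=n\lambda(\vartheta_0,t)\,{\rm d}t$, whose total mass may be
infinite. For any $\mu$-integrable function $h\geq-1$,
\begin{equation}
\label{2-2}
\Ex_{\vartheta_0}\sum_i|h(t_i)|=\int|h|\,{\rm d}\mu,\qquad
\Ex_{\vartheta_0}\prod_i\bigl(1+h(t_i)\bigr)\le\exp\int h\,{\rm d}\mu .
\end{equation}
These are textbook relations (see \cite{LP17}), and we recall why they hold.
The first is the definition of the mean measure, extended from indicators to
functions. For the second, a set $S$ with $0<\mu(S)<\infty$ contains a Poisson
number of independent points with law $\mu|_S/\mu(S)$, whence
\[
\Ex_{\vartheta_0}\prod_{t_i\in S}\bigl(1+h(t_i)\bigr)
=\sum_{N\ge0}\frac{e^{-\mu(S)}}{N!}\Bigl(\int_S(1+h)\,{\rm d}\mu\Bigr)^N
=\exp\int_S h\,{\rm d}\mu .
\]
Let $S\uparrow{\cal T}$. The products converge because
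$\sum_i|h(t_i)|<\infty$ almost surely, and Fatou's lemma applies.

\section{Stochastic expansion}

Fix an integer $k\ge1$ and set
\begin{align*}
\eta_n&=\sqrt n\,\bigl(\bar m_n-m(\vartheta_0)\bigr),&
\psi_l&=\frac{G^{(l)}(m(\vartheta_0))}{l!},\\
\Psi_n&=\sum_{l=1}^k\psi_l\,\eta_n^l\,n^{-l/2},&
A_p&=\sup_{\vartheta\in\Theta}\int_{\cal T}|g(t)|^p\lambda(\vartheta,t)\,{\rm d}t .
\end{align*}
The conditions ${\cal L}$ are those of \cite{CDDK}.
\begin{description}
\item[${\cal L}_1$.] {\it The derivatives of $m$ up to order $k+2$ exist and
are continuous and bounded on $\Theta$.}
\item[${\cal L}_2$.] {\it $m$ is monotone, with
$\inf_{\vartheta\in\Theta}|\dot m(\vartheta)|>0$.}
\item[${\cal L}_3$.] {\it $A_p<\infty$ for all $p>0$.}
\end{description}

\begin{theorem}[{\cite[Theorem 1]{CDDK}}]
\label{T1}
Assume ${\cal L}$. For all $n\ge1$ and $\vartheta_0\in\Theta$ there are an
event $\BB$ and random variables $r_n\in[-1,1]$ and
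$\phi_n\in[\alpha-\vartheta_0,\beta-\vartheta_0]$ with
\begin{equation}
\label{3-1}
\check\vartheta_n=\vartheta_0+
\Bigl\{\sum_{l=1}^k\psi_l\,\eta_n^l\,n^{-\frac l2}
+r_n\,n^{-\frac k2-\frac14}\Bigr\}\1_{\BB}+\phi_n\1_{\BB^c}.
\end{equation}
Moreover, to each $Q>0$ and each compact $\KK\subset\Theta$ there corresponds
a constant $C$ such that
\begin{equation}
\label{3-2}
\sup_{\vartheta_0\in\KK}\Pb_{\vartheta_0}(\BB^c)\le C\,n^{-Q},\qquad n\ge1 .
\end{equation}
\end{theorem}

{\bf Proof.} Let $R_n=\check\vartheta_n-\vartheta_0-\Psi_n$. The
representation \eqref{3-1} holds with
\[
\BB=\bigl\{|R_n|\le n^{-\frac k2-\frac14}\bigr\},\qquad
r_n=n^{\frac k2+\frac14}R_n\1_{\BB},\qquad
\phi_n=\check\vartheta_n-\vartheta_0 ,
\]
and we have to prove \eqref{3-2}.

By the inverse function theorem $G$ is of class $C^{k+1}$ on the open interval
$(m(\alpha),m(\beta))$, which contains the compact set $m(\KK)$. So
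\eqref{2-1} and Taylor's formula give constants $d,M>0$ such that, for all
$\vartheta_0\in\KK$ and $n\geq1$,
\begin{equation}
\label{3-3}
|R_n|\le M\,\bigl|\eta_n/\sqrt n\bigr|^{k+1}\qquad\text{whenever}\quad
\bigl|\eta_n/\sqrt n\bigr|\le d .
\end{equation}
With $c=\min\bigl(d,M^{-1/(k+1)}\bigr)$ it follows that
\begin{equation}
\label{3-4}
\BB^c\subset\bigl\{|\eta_n|>c\,n^{\frac1{4k+4}}\bigr\}.
\end{equation}

Now put $x_i=g(t_i)/\sqrt n$, so that
$\eta_n=\sum_ix_i-\sqrt n\,m(\vartheta_0)$, and define the nonnegative
variables
\[
Z_\pm=e^{\mp\sqrt n\,m(\vartheta_0)}\prod_i\bigl(1\pm x_i+x_i^2\bigr).
\]
For every $u>0$ we have, almost surely,
\begin{equation}
\label{3-5}
\1_{\{|\eta_n|>u\}}\le e^{-u}\,(Z_++Z_-)+\sum_i|x_i|^{2Q+2}.
\end{equation}
Indeed, if some $|x_i|>1$, the last sum exceeds $1$. Otherwise the inequality
$e^x\le1+x+x^2$ for $|x|\le1$ gives $Z_\pm\ge e^{\pm\eta_n}$, and the first
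term is at least $e^{|\eta_n|-u}$.

Take expectations in \eqref{3-5} using \eqref{2-2}. For
$h=\pm g/\sqrt n+g^2/n\geq-1/4$ we have
$\int h\,{\rm d}\mu\le\pm\sqrt n\,m(\vartheta_0)+A_2$, so
$\Ex_{\vartheta_0}Z_\pm\le e^{A_2}$. The last sum has mean at most
$n\cdot n^{-Q-1}A_{2Q+2}$. Hence
\begin{equation}
\label{3-6}
\Pb_{\vartheta_0}\bigl(|\eta_n|>u\bigr)\le2e^{A_2-u}+A_{2Q+2}\,n^{-Q}.
\end{equation}
In view of \eqref{3-4},
\[
\sup_{\vartheta_0\in\KK}\Pb_{\vartheta_0}(\BB^c)\le
2\exp\bigl(A_2-c\,n^{\frac1{4k+4}}\bigr)+A_{2Q+2}\,n^{-Q}\le C\,n^{-Q}.
\qquad\square
\]

In the statement in \cite{CDDK} the interval for $\phi_n$ is printed as open,
while the proof there uses closed intervals. The end points do have to be
included.

\begin{example}
{\rm Let ${\cal T}=[0,1]$, $\lambda(\vartheta,t)=\vartheta$, $g=1$ and
$\Theta=(1,2)$. The event $\{\bar m_n\ge4\}$ has positive probability, and on
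it $\check\vartheta_n=2$ and $R_n=2-\bar m_n\le-2$. In any representation
\eqref{3-1} with $|r_n|\le1$ this event therefore lies in $\BB^c$, and on it
$\phi_n=\beta-\vartheta_0$.}
\end{example}

\section{Expansion of the moments}

The estimates \eqref{3-3} and \eqref{3-6} also yield Theorem~2 of \cite{CDDK},
which has $p>1$ and the larger remainder $Cn^{-(2k+1)/4}$. Below $C$ denotes
constants independent of $n$ and of $\vartheta_0\in\KK$.

\begin{theorem}
\label{T2}
Assume ${\cal L}$. For every $p\ge1$, every compact $\KK\subset\Theta$ and all
$n\ge1$,
\begin{equation}
\label{4-1}
\sup_{\vartheta_0\in\KK}
\Bigl|\Ex_{\vartheta_0}|\check\vartheta_n-\vartheta_0|^p
-\Ex_{\vartheta_0}|\Psi_n|^p\Bigr|\le C\,n^{-\frac{k+p}2}.
\end{equation}
\end{theorem}

{\bf Proof.} The bound \eqref{3-6} used only ${\cal L}_3$, so for $u\ge1$ it
applies to $g/u$ in place of $g$. This gives
\[
\Pb_{\vartheta_0}\bigl(|\eta_n|>u^2\bigr)\le2e^{A_2-u}+A_{2Q+2}\,u^{-2Q-2}.
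\]
As $Q$ is arbitrary, each moment of $\eta_n$ is bounded uniformly in $n$ and
$\vartheta_0$.

Let $y=\eta_n/\sqrt n$. If $|y|>d$, then
\[
|R_n|\le\beta-\alpha+\sum_{l=1}^k|\psi_l|\,|y|^l\le C|y|^{k+1}.
\]
Together with \eqref{3-3} this shows that $|R_n|\le C|y|^{k+1}$ always. In the
norm of $L^p(\Pb_{\vartheta_0})$ we thus have
$\|R_n\|_p\le Cn^{-(k+1)/2}$ and $\|\Psi_n\|_p\le Cn^{-1/2}$. For
$a=\|\Psi_n+R_n\|_p$ and $b=\|\Psi_n\|_p$ it follows that
\[
|a^p-b^p|\le p\,\max(a,b)^{p-1}\,\|R_n\|_p
\le C\,n^{-\frac{p-1}2-\frac{k+1}2},
\]
which is \eqref{4-1}. \hfill$\square$

\section{Expansion of the distribution function}

For the distribution function the stochastic expansion can be bypassed,
because the MME is a monotone function of $\bar m_n$. Let $F$ and $f$ be the
standard normal distribution function and density, and put
\[
I=\int_{\cal T}g(t)\,{\rm d}X_1(t),\qquad
a_j=\int_{\cal T}g(t)^j\lambda(\vartheta_0,t)\,{\rm d}t,\qquad
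b_2=\frac{\psi_2\sqrt{a_2}}{\psi_1}.
\]
The variable $I$ has variance $a_2$ and third central moment $a_3$. As in
\cite{CDDK}, the Edgeworth expansion of $\eta_n$ is taken from the literature.
Esseen's theorem \cite[XVI.4, Theorem 1]{Fel71}, applied to $n$ independent
copies of $I$, states that if $I$ is non lattice and has a finite third
moment, then uniformly in $z$
\begin{equation}
\label{5-1}
\Pb_{\vartheta_0}\Bigl(\frac{\eta_n}{\sqrt{a_2}}<z\Bigr)
=F(z)+\frac{a_3(1-z^2)}{6a_2^{3/2}}\,\frac{f(z)}{\sqrt n}+o(n^{-1/2}).
\end{equation}

\begin{proposition}
\label{P1}
Assume ${\cal L}$ and let $I$ be non lattice. Then, uniformly for $y$ in
bounded sets,
\begin{equation}
\label{5-2}
\Pb_{\vartheta_0}\Bigl(\frac{\sqrt n\,(\check\vartheta_n-\vartheta_0)}
{\psi_1\sqrt{a_2}}<y\Bigr)
=F(y)+\Bigl[\frac{a_3(1-y^2)}{6a_2^{3/2}}-b_2y^2\Bigr]\frac{f(y)}{\sqrt n}
+o(n^{-1/2}).
\end{equation}
\end{proposition}

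{\bf Proof.} For large $n$ the point
$\vartheta=\vartheta_0+y\psi_1\sqrt{a_2/n}$ lies in $\Theta$. By \eqref{2-1}
the events $\{\check\vartheta_n<\vartheta\}$ and $\{\bar m_n<m(\vartheta)\}$
coincide. The probability in \eqref{5-2} is therefore the one in \eqref{5-1},
taken at
\[
z=\sqrt{n/a_2}\,\bigl(m(\vartheta)-m(\vartheta_0)\bigr)
=y-b_2y^2n^{-1/2}+O(n^{-1}).
\]
Here we used $\psi_1=1/\dot m(\vartheta_0)$ and
$\psi_2=-\ddot m(\vartheta_0)\psi_1^3/2$. Substituting this value in
\eqref{5-1} gives \eqref{5-2}. \hfill$\square$

Proposition~1 of \cite{CDDK} assumes that
$s(v)=\int\sin^2(vg(t))\lambda(\vartheta_0,t)\,{\rm d}t$ is bounded away from
zero for large $|v|$. Since $|\Ex_{\vartheta_0}e^{2{\rm i}vI}|=e^{-2s(v)}$,
that assumption makes $I$ non lattice. Formula \eqref{5-2} agrees with the one
reached in the proof given there; the coefficient $8$ in the printed statement
should be $6$.

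\section{Discussion}

Two parts of the proof in \cite{CDDK} have been removed. The localization of
the estimator is unnecessary, since the event that makes the Taylor remainder
small already keeps $\bar m_n$ inside the range of $m$. The high moments of
$\eta_n$ play no part in Theorem~\ref{T1}. Their boundedness comes out
afterwards, as a consequence of \eqref{3-6}.

The shorter argument also uses less. For a given $Q$ it needs $k+1$ continuous
derivatives of $m$ and the finiteness of $A_1$, $A_2$ and $A_{2Q+2}$, whatever
the value of $k$. The proof in \cite{CDDK} uses $A_{4Q(k+1)}$. For $k=3$ and
$Q=1$, say, the fourth power of $g$ replaces the sixteenth.

Finally, the exponent $1/4$ in \eqref{3-1} has no special role. Take
$u=Q\ln n$ in \eqref{3-6}. If $0<Q\ln n\le d\sqrt n$, then by \eqref{3-3} we
have $|R_n|\le M\,(Q\ln n/\sqrt n)^{k+1}$ outside an event of probability at
most $(2e^{A_2}+A_{2Q+2})\,n^{-Q}$.

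\end{document}
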